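# Exact Quantum Training of Sparse Support Vector Machines with Few Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum query complexity of solving the Sparse Support Vector Machine exactly when its solution is unique and involves at most $k$ features and $k$ support vectors. For data with at most $n$ samples and $n$ features, the classical complexity is $\tilde\Theta(n)$ for every fixed $k$. We prove that the quantum complexity is $\tilde\Theta(n^{1/2})$ for $k=1$ and $\tilde\Theta(n^{2/3})$ for $k=2$. For larger fixed $k$, it lies between $n^{1-O(1/\log k)}$ and $\tilde O(n^{1-1/(k+1)})$. Thus every fixed model size admits a polynomial quantum speedup, but none remains when the model grows slowly with $n$, for example logarithmically. The same bounds hold for zero-sum games with a unique equilibrium of support size at most $k$.

## 1 Introduction

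Quantum algorithms can train a linear classifier with a number of data accesses that scales as the square root of the number of samples, $m$, and of the number of features, $p$ [1, 2]. These algorithms return approximate minimizers, at a cost polynomial in the inverse error $1/\varepsilon$. That suffices for prediction. However, a sparse classifier is often trained to learn which features it selects, and an approximate minimizer need not select the same ones.

Saeedi and Arodz [1] studied the Sparse SVM, which combines hinge loss with an $L_1$ penalty. They proved an $\Omega(m)$ quantum lower bound for exact training, using instances with linearly many support vectors. They also observed that a quantum linear programming (LP) solver [3] achieves square-root scaling for approximate training when the $L_1$ norms $R$ and $r$ of the primal and dual solutions are small.

Here, we ask whether square-root scaling extends to *exact* training when the primal and dual solutions both have only $k$ nonzero entries. There are two reasons to expect that it does. With $n=\max(m,p)$, Grover search verifies such a solution in $O(k\sqrt n)$ queries. In addition, the classical counterpart is true for matrix games: small supports allow an exact solution with $\tilde O(n)$ queries [4], the same scaling as for an approximate solution.

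### 1.1 Our Contribution

We show that square-root scaling fails already for $k=2$, and that the quantum exponent tends to one as $k$ grows. Theorems 3 and 5 and Corollary 6 give the following query complexities.

| Model size | Classical | Quantum |
|---|---|---|
| $k=1$ | $\tilde\Theta(n)$ | $\tilde\Theta(n^{1/2})$ |
| $k=2$ | $\tilde\Theta(n)$ | $\tilde\Theta(n^{2/3})$ |
| fixed $k\ge3$ | $\tilde\Theta(n)$ | between $n^{1-O(1/\log k)}$ and $\tilde O(n^{1-1/(k+1)})$ |
| $k\to\infty$, $k=n^{o(1)}$ | $n^{1\pm o(1)}$ | $n^{1\pm o(1)}$ |

The lower bounds are the main contribution. They hold for bounded features with $O(\log n)$ bits, for solution norms $R=1$ and $r=1/m$, and even when the algorithm only has to name one selected feature.

We do not determine the exact exponent for $k\ge3$. The upper bounds count oracle calls, and we make no claim of sublinear gate complexity.

## 2 Background on Sparse SVM and Its Solutions

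For samples $x_i\in\mathbb R^p$ with classes $y_i\in\{-1,1\}$, write $a_{ij}=y_ix_i^j$. Given $\lambda>0$, Sparse SVM minimizes

$$L(\beta)=\frac1m\sum_{i=1}^m\Big[1-\sum_j a_{ij}\beta_j\Big]_++\lambda\|\beta\|_1. \tag{1}$$

Splitting $\beta$ into positive and negative parts and introducing a slack variable for each loss turns (1) into an LP. Its dual is

$$\max_\alpha\sum_i\alpha_i\quad\text{s.t.}\quad\Big|\sum_i\alpha_ia_{ij}\Big|\le\lambda\ \ (j\in[p]),\qquad 0\le\alpha_i\le 1/m\ \ (i\in[m]). \tag{2}$$

We denote the common optimal value by $L^*$.

**Definition 1.** *An instance is $k$-sparse if (1) has a unique minimizer $\beta^*$, (2) has a unique maximizer $\alpha^*$, and the set $F^*=\operatorname{supp}\beta^*$ of selected features and the set $S^*=\operatorname{supp}\alpha^*$ of support vectors each have at most $k$ elements.*

Every LP with a finite optimum has a strictly complementary pair of optimal solutions [5]. For a $k$-sparse instance, that pair must be $(\beta^*,\alpha^*)$. Hence

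$$\sum_ja_{ij}\beta_j^*>1\ \ (i\notin S^*),\qquad\Big|\sum_i\alpha_i^*a_{ij}\Big|<\lambda\ \ (j\notin F^*). \tag{3}$$

## 3 Exact Training of Sparse SVM using Quantum Walks

### 3.1 Data Access Model

As in [1], an oracle call returns one finite-precision value $x_i^j$ or $y_i$, and can be made in superposition. The parameters $m,p,k,\lambda$ are known. Let $Q_k(n)$ be the number of calls needed to output $\beta^*$ with probability at least $2/3$ on every $k$-sparse instance with $m,p\le n$. Unless stated otherwise, $k$ is fixed and constants may depend on it. The notation $\tilde O$ hides powers of $\log n$.

We use the quantum walk for subset finding [6, 7]. Its input is an oracle for $n$ items and a known predicate of a set of at most $k$ indices and their items. With $O(n^{k/(k+1)})$ queries and bounded error, it finds a set satisfying the predicate or reports that none exists. Repetition makes the error inverse-polynomial.

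Two further operations then cost $\tilde O(n^{k/(k+1)})$ queries.

- To *sample* a uniformly random satisfying set, order all sets at random and locate the first satisfying one by binary search.
- To *minimize* a function of a set and its items, repeatedly sample a set with a strictly smaller value. Each step halves the number of better sets with probability at least $1/2$.

### 3.2 Restricted Linear Programs and Elimination

For $S\subseteq[m]$, let $L_S$ be the objective (1) with the sum restricted to $i\in S$, keeping the factor $1/m$. For $F\subseteq[p]$, let

$$\Phi(S,F)=\min\{L_S(\beta):\operatorname{supp}\beta\subseteq F\}.$$

This value depends only on the entries in $S\times F$.

**Lemma 2.** *On a $k$-sparse instance:*

*(a) If $S\supseteq S^*$, then $\beta^*$ is the unique minimizer of $L_S$, and $L_S(\beta^*)=L^*$.*

*(b) If $\Phi(S,F^*)\ge L^*$, then $S\supseteq S^*$.*

*Proof.* (a) By (3), $L_S=L$ near $\beta^*$. Thus $\beta^*$ is a strict local minimizer of the convex function $L_S$.

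(b) Duality gives a vector $\alpha$ supported on $S$, with $\sum_i\alpha_i\ge L^*$, that satisfies the constraints of (2) except possibly those for $j\notin F^*$. By (3), $(1-t)\alpha^*+t\alpha$ is feasible for small $t>0$, and is therefore optimal. Uniqueness gives $\alpha=\alpha^*$. ∎

The algorithm below adapts the elimination of candidate supports used by Maiti et al. [4].

**Theorem 3.** *For fixed $k$, we have $Q_k(n)=\tilde O(n^{k/(k+1)})$. For arbitrary $k$, a classical randomized algorithm finds $\beta^*$ with $O(nk^3\log^2n)$ queries.*

*Proof.* Put $\nu=\lceil k\log_2(n+1)\rceil$ and $\ell=2\nu+10$. There are at most $2^\nu$ sets of at most $k$ samples, and likewise for features. Initially, all these sample sets are *alive*. Perform $\nu+1$ rounds of the following steps, stopping early if no set is alive.

1. Draw $S_1,\dots,S_\ell$ independently and uniformly from the alive sets.
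2. Find a set $\hat F$ minimizing $h(F)=\max_u\Phi(S_u,F)$ over $|F|\le k$.
3. Eliminate every $S$ with $\Phi(S,\hat F)\le h(\hat F)$.

For a fixed $F$, the probability that fewer than half of the alive sets satisfy $\Phi(S,F)\le h(F)$ is at most $2^{-\ell}$. By a union bound over $F$ and the rounds, every round at least halves the alive family, with probability at least $0.99$. In that case $S^*$ is eventually eliminated. In the round where this happens, Lemma 2(a) gives

$$L^*\le\Phi(S^*,\hat F)\le h(\hat F)\le h(F^*).$$

By Lemma 2(b), one of the drawn sets contains $S^*$.

Let $\hat S$ be the union of all drawn sets. Minimize $\Phi(\hat S,F)$ over $|F|\le k$ and solve the resulting restricted problem. By Lemma 2(a), the solution is $\beta^*$.

Whether a set is alive depends only on its entries in the previously chosen sets $\hat F$. Each minimization depends only on entries in samples already drawn. The algorithm therefore makes polylogarithmically many sampling and minimization calls, on items consisting of polylogarithmically many entries. This gives the quantum bound. Classically, it suffices to read in full the $O(k\ell\nu)$ drawn samples and chosen features. ∎

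## 4 Lower Bound for Complexity of Exact Training

The subset finding bound is tight for the $k$-sum problem, in which every proper part of a planted solution consists of independent values [8]. That construction does not transfer to linear programming, because nonconstant bounded real variables with a constant sum cannot even be pairwise independent.

We therefore plant samples that are correlated along the edges of a graph. When the graph has large girth, the other samples imitate every acyclic piece of the planted set. A small shift makes the planted set optimal, and a large random mask hides the shift.

### 4.1 Planted Classification Problems

Let $\Gamma$ be a connected graph with vertex set $[K]$ and edge set $E$, oriented arbitrarily. We use two settings for $\Gamma$, an alphabet size $q$, and a query budget $T$. In both, $N\to\infty$ while $\Gamma$ stays fixed.

- **Setting I.** $\Gamma$ is a single edge, $q=N^3$, and $T=\lfloor cN^{2/3}\rfloor$ for a small constant $c>0$.
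- **Setting II.** For an integer $g\ge6$, $\Gamma$ is $7$-regular with girth at least $g+3$, $q=\lfloor N^{1-2/g}\rfloor$, and $T=\lfloor N^{1-5/g}\rfloor$. By the Erdős–Sachs theorem [9], such a graph exists with $K\le6^{g+3}$.

There are $KN$ rows $(v,i)\in[K]\times[N]$, and we call $v$ the *block* of the row. A *tag* for block $v$ assigns a symbol in $[q]$ to every edge at $v$. It defines a row vector indexed by $E\times[q]$. For each edge $e$ at $v$, this vector has one nonzero entry, at $e$ and its assigned symbol. The entry is $+1$ if $v$ is the tail of $e$ and $-1$ otherwise.

Draw independently and uniformly a tag $z_{v,i}$ for every row, an assignment $\omega\in[q]^E$, and a position $i_v\in[N]$ for every block. *Planting $v$* replaces the tag of row $(v,i_v)$ by the restriction of $\omega$ to the edges at $v$. Repeat the construction independently for $KN$ columns.

Let $\mathcal V$ consist of two disjoint copies of $[K]$, one for rows and one for columns. For $I\subseteq\mathcal V$, plant the elements of $I$. Let $G_I$ and $H_I$ be the matrices whose rows are the resulting tag vectors on the two sides. Let $S_I$ and $F_I$ be the sets of planted rows and columns.

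**Definition 4.** *Let $M$ be the power of two in $[N^{32},2N^{32})$, and let $\tau=1/(128M)$. Let $W$ be a square matrix indexed by $E\times[q]$, with independent uniform entries in $[M]$. Set*

$$A(I)=G_IWH_I^\top+\mathbf 1_{S_I}\mathbf 1^\top-\mathbf 1\mathbf 1_{F_I}^\top. \tag{4}$$

*The planted classification problem has $m=p=KN$, $\lambda=1/m$, arbitrary fixed classes $y_i$, and features $x_i^j=y_i(1-\tau A(\mathcal V)_{ij})$.*

We call the last two terms of (4) the *shift*. Since $|A(I)_{ij}|\le49M+1$, all $a_{ij}$ lie in $[1/2,3/2]$ and have $O(\log n)$ bits. We state the complexity result now and defer the lemmas to Section 4.3.

**Theorem 5.** *For $k\ge2$, we have $Q_k(n)=\Omega(n^{2/3})$. For every integer $g\ge6$ and every $k\ge6^{g+3}$,*

$$Q_k(n)=\Omega(n^{1-5/g}),$$

*with a constant depending only on $g$. Both bounds also hold for naming one selected feature, and for finding $\beta$ with $L(\beta)\le L^*+n^{-34}$.*

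*Proof.* Use Setting I or II, respectively, with $N=\lfloor n/K\rfloor$. By Lemma 7, with probability $1-o(1)$ the planted problem is $K$-sparse, and solving any of the three tasks yields a member of $F_{\mathcal V}$.

A call to the data oracle can be simulated by two calls to the oracle that adds an entry of $A$ to a register modulo $128M$. Suppose that a $T$-query algorithm for this oracle outputs a member of $F_{\mathcal V}$ on input $A(\mathcal V)$ with probability $2/3-o(1)$. On input $A(\emptyset)$, which is independent of the planted positions, it does so with probability at most $1/N$. The two probabilities differ by at most twice the expected distance between the final states. For small enough $c$ and large $N$, this contradicts Lemma 12. ∎

### 4.2 Speedup Compared to Classical Training

**Corollary 6.** *We have $Q_1(n)=\tilde\Theta(\sqrt n)$ and $Q_2(n)=\tilde\Theta(n^{2/3})$. The randomized classical complexity is $\tilde\Theta(n)$ for every fixed $k$. If $k\to\infty$ and $k=n^{o(1)}$, then the quantum and classical complexities are both $n^{1\pm o(1)}$.*

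*Proof.* Take $m=1$ and $\lambda=1/2$, and let $a_{1j}=1$ except for one entry equal to $3/2$. This instance is $1$-sparse and selects the exceptional feature. Finding it is unstructured search, which needs $\Omega(n)$ classical and $\Omega(\sqrt n)$ quantum queries [10]. The other bounds follow from Theorems 3 and 5. When $k\to\infty$, Theorem 5 eventually applies for each fixed $g$. ∎

The last case includes models with $\Theta(\log p)$ features, the size considered in [1]. Prediction is easy on the hard instances, since any single feature separates the classes. The difficulty lies in identifying the features that Sparse SVM selects. These instances are worst-case training sets, rather than independent samples from a distribution.

The results also apply to zero-sum games with payoffs in $[-1,1]$ and a unique equilibrium whose supports have size at most $k$. Equation (5) below and the rank argument following it show that $\tau A(\mathcal V)$ is such a game, with equilibrium uniform on the planted sets. Conversely, given a game $A$, set $a_{ij}=1-A_{ij}/2$ and $\lambda=1/(4m)$. The constraints $\alpha_i\le1/m$ and $\sum_i\alpha_ia_{ij}\ge-\lambda$ are then never tight, and (2) becomes the standard LP of the game.

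### 4.3 Complexity Analysis for Planted Problems

We first identify the solution of the planted problem.

**Lemma 7.** *With probability $1-o(1)$, the planted problem is $K$-sparse, with*

$$\beta^*=\mathbf 1_{F_{\mathcal V}}/K,\qquad\alpha^*=\lambda\mathbf 1_{S_{\mathcal V}}/K.$$

*For $N=\lfloor n/K\rfloor$ and large $n$, any $\beta$ with $L(\beta)\le L^*+n^{-34}$ has its largest-magnitude coordinate in $F_{\mathcal V}$.*

*Proof.* Drop $\mathcal V$ from the notation. The planted rows of $G$ form the oriented incidence matrix of $\Gamma$, padded with zero columns. They sum to zero and have rank $K-1$. The same holds for $H$. Therefore

$$A\mathbf 1_F=K(\mathbf 1_S-\mathbf 1),\qquad A^\top\mathbf 1_S=K(\mathbf 1-\mathbf 1_F). \tag{5}$$

The margins $\sum_ja_{ij}\beta_j^*$ equal $1$ on $S$ and $1+\tau$ elsewhere. The sums $\sum_i\alpha_i^*a_{ij}$ equal $\lambda$ on $F$ and $\lambda(1-\tau)$ elsewhere. Both objectives equal $\lambda$, so both vectors are optimal.

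Since $0<\alpha_i^*<1/m$ on $S$, complementary slackness forces every optimal $\beta$ to be supported on $F$ and to satisfy $a_{S,F}\beta_F=\mathbf 1$. It likewise forces every optimal $\alpha$ to be supported on $S$ and to satisfy $a_{S,F}^\top\alpha_S=\lambda\mathbf 1$. Uniqueness follows if $a_{S,F}$ is invertible.

The shift vanishes on $S\times F$, and some real choice of $W$ gives $A_{S,F}$ rank $K-1$. Hence some minor of order $K-1$ is a nonzero polynomial of degree $K-1$ in $W$. By the Schwartz–Zippel lemma, it vanishes with probability at most $K/M$. Otherwise $A_{S,F}$, whose row and column sums are zero, is invertible on $\mathbf 1^\perp$. Then $a_{S,F}=\mathbf 1\mathbf 1^\top-\tau A_{S,F}$ is invertible.

Finally, every $\beta$ satisfies

$$L(\beta)\ge\sum_i\alpha_i^*\Big(1-\sum_ja_{ij}\beta_j\Big)+\lambda\|\beta\|_1\ge\lambda+\lambda\tau\sum_{j\notin F}|\beta_j|.$$

As $\lambda\tau=\Theta(n^{-33})$, the stated accuracy leaves total weight $o(1)$ outside $F$. On the other hand, $L(\beta)\ge1-\frac32\|\beta\|_1$ forces $\|\beta\|_1\ge1/2$. ∎

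To compare $A(\mathcal V)$ with $A(\emptyset)$, we pass through partially planted inputs. Call $J\subseteq[K]$ *light* if $J\ne[K]$ and the induced graph $\Gamma[J]$ is a forest. Subsets of light sets are light. Call a light set *critical* if adding some vertex makes it non-light. In Setting I, the critical sets are the singletons. In Setting II, every critical set contains a path on $g+2$ vertices.

Let $G^J$ consist of all $KN$ original row vectors together with the planted row vectors for $v\in J$. Define $H^J$ in the same way. Let $\mathbb T=\tau\mathbb Z/\mathbb Z$. For $\theta\in\mathbb T$, write $|\theta|$ for its distance to the nearest integer. For arrays over $\mathbb T$, write $\|\cdot\|_1$ for the sum of these distances.

The next lemma applies the expansion argument of Berinde et al. [11] over $\mathbb T$.

**Lemma 8.** *There is an event $\mathcal G$ of probability $1-o(1)$, independent of $W$ and the planted positions, on which*

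$$\|(G^J)^\top\Theta H^{J'}\|_1\ge\|\Theta\|_1$$

*for all light $J,J'$ and all matrices $\Theta$ over $\mathbb T$ with at most $2T$ nonzero entries.*

*Proof.* It suffices to show $\|(G^J)^\top\theta\|_1\ge\|\theta\|_1$ for vectors with at most $2T$ nonzero entries, and likewise for $H^{J'}$. Indeed, we can apply the latter inequality to the rows of $\Theta$, and then the former to the columns of $\Theta H^{J'}$.

In Setting I, the $2N+1$ symbols are distinct with probability $1-O(1/N)$, and then equality holds.

In Setting II, fix $u\le2T$ rows of $G^J$. Because $J$ induces a forest, their tags involve between $6u$ and $7u$ independent symbols. Expose these one at a time. Each repeats an earlier symbol on the same edge with conditional probability at most $u/q$. If the rows touch fewer than $4u$ columns of $G^J$, there are at least $2u$ repeats. The probability that this happens for some choice of $u$ rows is at most

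$$\Big(\frac{6KN}{u}\Big)^u2^{7u}\Big(\frac uq\Big)^{2u}=\Big(\frac{768KNu}{q^2}\Big)^u.$$

Since $NT/q^2=O(N^{-1/g})$, the sum over $u$ and $J$ is $o(1)$. Let $\mathcal G$ be the event that no such choice exists on either side.

Order the support of $\theta$ so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Let $n_i$ count the columns first touched by row $i$. Applying the triangle inequality in each column gives

$$\|(G^J)^\top\theta\|_1\ge\sum_i(2n_i-7)|\theta_i|=\|\theta\|_1+2\sum_i(n_i-4)|\theta_i|.$$

On $\mathcal G$, all partial sums of $n_i-4$ are nonnegative. Summation by parts shows that the last term is nonnegative. ∎

This inequality lets the mask hide the shift from a quantum algorithm. We use the Fourier view of a random oracle, as in [12].

**Lemma 9.** *Let $B$ be an integer matrix with $d$ columns. Suppose that $\|B^\top\theta\|_1\ge\|\theta\|_1$ for all vectors $\theta$ over $\mathbb T$ with at most $2T$ nonzero entries. Let $w$ be uniform in $[M]^d$, and let $Y$ be a fixed vector with entries in $\{-1,0,1\}$. The acceptance probabilities of a $T$-query algorithm on $Bw$ and on $Bw+Y$, averaged over $w$, differ by $O((T+d)M^{-1/4})$.*

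*Proof.* Put $\rho=M^{-1/4}$ and $\chi(x)=\exp(2\pi\mathrm ix)$. Keep $w$ in uniform superposition in an extra register over $\mathbb Z_{128M}^d$, with Fourier basis $|\zeta\rangle$ for $\zeta\in\mathbb T^d$. Use the Fourier basis for the answer register too. A query to entry $j$ at frequency $\vartheta$ then sends $\zeta$ to $\zeta+B^\top(\vartheta\mathbf e_j)$. Call this operator $O_0$. The operator $O_Y$ for the shifted input also multiplies by $\chi(\vartheta Y_j)$.

The uniform superposition over $[M]$ has overlap $1-1/M$ with its translate by one. Thus each coordinate of the initial state satisfies

$$8\,\mathbb E|\zeta_i|^2\le\mathbb E(1-\cos2\pi\zeta_i)=1/M.$$

It follows that $\mathbb E\|\zeta\|_1^2\le d^2/(8M)$, so the part of the state with $\|\zeta\|_1>\rho$ has norm at most $d\rho$. Discard this part. After $t$ queries, the remainder is supported on the set $\Xi_t$ of those $\zeta$ that have a *witness*: a vector $\theta$ with at most $t$ nonzero entries and $\|\zeta-B^\top\theta\|_1\le\rho$.

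Choose a witness $\theta(\zeta)$ for every $\zeta\in\Xi_T$. Define a unitary on the extra register by

$$Z|\zeta\rangle=\chi(\langle\theta(\zeta),Y\rangle)|\zeta\rangle,$$

and let it act as the identity outside $\Xi_T$. By the hypothesis on $B$, two witnesses for the same $\zeta$ are within $2\rho$ of each other. Their phases therefore differ by at most $4\pi\rho$.

Suppose that $\theta$ witnesses $\zeta\in\Xi_t$, with $t<T$. Then $\theta+\vartheta\mathbf e_j$ witnesses its image under a query. So $O_YZ$ and $ZO_0$ permute the basis vectors in the same way, with phases that are both within $4\pi\rho$ of $\chi(\langle\theta,Y\rangle+\vartheta Y_j)$. On states supported on $\Xi_t$, these operators differ by at most $8\pi\rho$ in norm. Similarly, $Z$ is within $4\pi\rho$ of the identity on $\Xi_0$.

The unitary $Z$ commutes with the algorithm's other operations. Hence the two final states agree, after applying $Z$ to one of them, to within $O((T+d)\rho)$. Applying $Z$ does not change the acceptance probability. ∎

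We now bound the effect of partial planting when there is no shift. Following Ambainis, Kokainis and Vihrovs [13], we work with higher-order differences of states. For a function $f$ on sets, let

$$\Delta_Jf=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(I),\qquad\text{so that}\qquad f(I)=\sum_{J\subseteq I}\Delta_Jf.$$

Give every row a second, independent tag $z'_{v,i}$. For $J\subseteq[K]$, a *$J$-pattern* is a set of rows, one from each block in $J$, for which some choice of one tag per row agrees on every edge of $\Gamma[J]$. Writing $e(J)$ for the number of these edges, define

$$\gamma_J=\frac{q^{e(J)}}{N^{|J|}}\;\mathbb E_{z,z'}\max_{|U|\le T}\#\{J\text{-patterns contained in the row set }U\}.$$

**Lemma 10.** *Fix $W$ and the column matrix $H$. For $I\subseteq[K]$, let $\psi(I)$ be the state of an algorithm after at most $T$ queries to $G_IWH^\top$. Then $\mathbb E\|\Delta_J\psi\|^2\le4^{|J|}\gamma_J$.*

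*Proof.* For a set $P$ containing one row from each block in $J$, let $\delta_P$ be the alternating sum of states obtained by replacing $z$ with $z'$ on subsets of $P$. The planted tags are distributed as the tags $z'$ on $P$, conditioned on agreeing along $\Gamma[J]$. This event has probability $q^{-e(J)}$ and implies that $P$ is a pattern. Thus

$$\mathbb E\|\Delta_J\psi\|^2\le\frac{q^{e(J)}}{N^{|J|}}\,\mathbb E_{z,z'}\sum_{P\text{ a }J\text{-pattern}}\|\delta_P\|^2.$$

Swapping the two tags at any rows preserves both their distribution and the set of patterns. We may therefore fix the pairs of tags and average over swaps $\sigma\in\{-1,1\}^{KN}$.

Each query operator is affine in $\sigma$. As in the polynomial method [14], the state is consequently $\sum_{|U|\le T}f_U\sigma^U$, where $\sigma^U=\prod_{u\in U}\sigma_u$ and $\sum_U\|f_U\|^2=1$. Moreover,

$$\delta_P=(-2)^{|J|}\sum_{U\supseteq P}f_U\sigma^U,\qquad\mathbb E_\sigma\|\delta_P\|^2=4^{|J|}\sum_{U\supseteq P}\|f_U\|^2.$$

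Summing over the patterns $P$ proves the claim. ∎

The girth enters through the next estimate, which says that a small set of rows contains very few of the long paths.

**Lemma 11.** *For every nonempty light $J$, we have $\gamma_J=O(T/N)$. In Setting II, every critical $J$ satisfies $\gamma_J=O(TN^{-2}\log^gN)$.*

*Proof.* In Setting I, $J$ is a singleton, and $U$ contains at most $T$ patterns.

In Setting II, put $D=N/q\ge N^{2/g}$ and $b=\lceil\log_2^2N\rceil$. For a block and two of its incident edges, view its $2N$ tags as the edges of a bipartite multigraph on two copies of $[q]$. Except with probability $N^{-\omega(1)}$, all these multigraphs have two properties:

1. Every degree is at most $4D$.
2. Every set of $u\le4T$ vertices spans at most $bu$ edges.

The first follows from Chernoff's bound, since the mean degree is $2D$. The second fails in a given multigraph with probability at most

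$$\sum_{u=1}^{4T}(2q)^u\binom{2N}{bu}\Big(\frac uq\Big)^{2bu}\le\sum_{u=1}^{4T}\Big[2q\Big(\frac{6Nu}{bq^2}\Big)^b\Big]^u=N^{-\omega(1)}.$$

There are at most $N^K$ patterns, so the exceptional event contributes negligibly to $\gamma_J$.

Assume both properties, fix $U$, and keep only its at most $2T$ tags. Let $\Gamma[J]$ have $\kappa$ components. There are at most $2T$ choices for the tag at the root of each component, and at most $4D$ choices for each subsequent tag. This gives $O(T^\kappa D^{|J|-\kappa})$ patterns. Since

$$N^{|J|}q^{-e(J)}=N^\kappa D^{|J|-\kappa},$$

the first claim follows.

If $J$ is critical, take a path on $g+2$ of its vertices. Each of the $g$ internal vertices has two path edges, and thus defines a multigraph on the retained tags. Let $X_1,\dots,X_g$ be their biadjacency matrices.

Each of these multigraphs has at most $4T$ non-isolated vertices. By property 2, repeatedly removing a vertex of least degree orients it with out-degrees at most $2b$. Splitting its edges by direction writes $X_i$ as a sum of two matrices, each with row and column sums bounded by $2b$ and $4D$ in some order. Hence the spectral norm satisfies $\|X_i\|\le2\sqrt{8bD}$.

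Let $h$ and $h'$ count the retained tags at the two ends of the path, according to their symbols on the path edges. Both vectors have squared Euclidean norm at most $8DT$. The number of agreeing tag sequences along the path is

$$h^\top X_1\cdots X_gh'=O\big(TD(bD)^{g/2}\big)=O\big(TD^{g+1}N^{-1}\log^gN\big).$$

Extend these sequences to the rest of $J$ as before. The first bound improves by a factor $O(N^{-1}\log^gN)$. ∎

It remains to combine these bounds. We have no direct control over differences for non-light sets, so we truncate the expansion of the state and bound the error introduced by each query.

**Lemma 12.** *Let $\psi_t(I)$ be the state of a $T$-query algorithm after $t$ queries to $A(I)$. Then $\mathbb E\|\psi_T(\mathcal V)-\psi_T(\emptyset)\|$ is $O(c^{3/2})+o(1)$ in Setting I, and $o(1)$ in Setting II.*

*Proof.* Call $J\subseteq\mathcal V$ light if its row half $J_1$ and its column half $J_2$ are both light. We first show that, for such $J$ and either nonempty half $J_s$,

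$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Delta_J\psi_t\|^2\big]=O(\gamma_{J_s}+N^{-2}). \tag{6}$$

Fix all randomness except $W$, with $\mathcal G$ holding. All inputs $A(I)$ with $I\subseteq J$ are, up to ordering, submatrices of a single matrix

$$G^{J_1}W(H^{J_2})^\top+Y.$$

Here $Y_{ij}$ is the indicator that row $i$ is planted minus the indicator that column $j$ is planted.

Consider the following algorithm for this larger matrix. It prepares a uniform superposition over $I\subseteq J$ and runs the original algorithm for $t$ queries on the submatrix $A(I)$. It accepts if the control register is in the state $2^{-|J|/2}\sum_I(-1)^{|J\setminus I|}|I\rangle$. Its acceptance probability is $4^{-|J|}\|\Delta_J\psi_t\|^2$.

By Lemma 8, Lemma 9 applies with $B=G^{J_1}\otimes H^{J_2}$ and $d=(|E|q)^2=O(N^6)$. Removing the shift therefore changes the average acceptance probability by $O(N^{-2})$. Without the shift, $\Delta_J\psi_t$ is a signed sum of at most $2^K$ differences over $J_s$, in each of which the other side is fixed. Dropping the indicator and applying Lemma 10, transposed if $s=2$, proves (6).

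Now write $\psi_{t+1}(I)=V_t\,\mathcal O(I)\psi_t(I)$, where $\mathcal O(I)$ is the query operator and $V_t$ is an input-independent unitary. Define

$$\phi_t=\sum_{J\text{ light}}\Delta_J\psi_t.$$

Initially $\phi_0=\psi_0(\mathcal V)$. Möbius inversion gives the product rule

$$\Delta_{J'}(\mathcal O\psi_t)=\sum_{I\cup J=J'}(\Delta_I\mathcal O)(\Delta_J\psi_t).$$

Since subsets of light sets are light, it follows that

$$\phi_{t+1}=V_t\Big(\mathcal O(\mathcal V)\phi_t-\sum_{\substack{J\text{ light}\\I\cup J\text{ not light}}}(\Delta_I\mathcal O)(\Delta_J\psi_t)\Big). \tag{7}$$

For $v\in\mathcal V$, let $\Pi_v$ project onto queries in the row or column altered by planting $v$. If $v\in I$, then $\Delta_I\mathcal O=(\Delta_I\mathcal O)\Pi_v$. Projectors for distinct elements on the same side are orthogonal. Thus $\Delta_I\mathcal O$ vanishes unless $I$ has at most one element on each side, in which case its norm is at most $4$.

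Consequently, in every nonzero term of the sum in (7), one half of $J$ is critical and $I$ contains an element $v\notin J$. The position of $v$ is uniform among $N$ possibilities, independently of $\mathcal G$ and $\Delta_J\psi_t$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Pi_v\Delta_J\psi_t\|^2\big]\le\frac1N\,\mathbb E\big[\mathbf 1_{\mathcal G}\|\Delta_J\psi_t\|^2\big].$$

Let $\gamma$ be the largest $\gamma_J$ over critical $J\subseteq[K]$. Summing the errors in (7) over all queries, and using (6) and Cauchy–Schwarz, gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\psi_T(\mathcal V)-\phi_T\|\big]=O\Big(\frac{T}{\sqrt N}\sqrt{\gamma+N^{-2}}\Big).$$

By Lemma 11, this is $O(T^{3/2}/N)=O(c^{3/2})$ in Setting I. In Setting II, it is $O((T/N)^{3/2}\log^{g/2}N)=o(1)$.

Finally, $\phi_T-\psi_T(\emptyset)$ is the sum of $\Delta_J\psi_T$ over nonempty light $J$. By (6) and Lemma 11, its expected norm on $\mathcal G$ is $O(\sqrt{T/N})=o(1)$. The complement of $\mathcal G$ contributes $o(1)$ to the expected distance between the two final states. ∎

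## 5 Related Work

Classically, a strict saddlepoint of an $n\times n$ matrix can be found with linearly many queries [15]. Maiti, Boczar, Jamieson and Ratliff [4] extended this to equilibria with supports of size $k$, using $\tilde O(nk^5)$ queries. Theirs is the closest earlier result, and the elimination scheme in Theorem 3 follows their idea. The additional step here is to sample and optimize over supports without reading whole rows or columns.

Quantum solvers for matrix games and $L_1$-constrained learning [2, 3, 16, 17] have square-root dependence on the dimension and polynomial dependence on $1/\varepsilon$. For example, Bouland et al. [16] solve games in time $\tilde O(\sqrt n\,\varepsilon^{-2.5}+\varepsilon^{-3})$. Theorem 5 rules out a bound of the form $n^{1-\delta}f(k,R,r)\operatorname{polylog}(n/\varepsilon)$ for any fixed $\delta>0$ and any nondecreasing function $f$.

High-precision quantum speedups are known when one dimension of the LP is small [18]. Objois and Vladu [19] solve an LP with $n$ constraints and $d$ variables exactly using $\tilde O(\sqrt n\,d^3)$ row queries. Our lower bounds show that, with entry queries, the size of the optimal support cannot play the role of $d$. Earlier lower bounds above $\sqrt n$ for Sparse SVM [1] and for general LPs [20] use instances in which the primal or the dual solution has large support. To our knowledge, the search bound $\Omega(\sqrt n)$ was the best available when both solutions are unique and of constant size.

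Our proof builds on the higher-order difference method, which Ambainis, Kokainis and Vihrovs [13] applied to element distinctness, $k$-sum and $k$-distinctness. In Setting I, the query recurrence is a two-sided version of their element distinctness argument. Separating partial certificates at a downward-closed threshold also appears in work of Belovs [21] and of Gilani and Zhou [22], who obtain nearly maximal exponents for subgraph detection. The new ingredients here are the realization of a planted graph of large girth as the unique optimum of an LP, the masking of the shift that enforces optimality, and the bound on differences by path counts.
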